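\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Technologies That Make Debt Optimal\\ in Risk-Neutral Principal-Agent Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a hidden-action problem with risk-neutral parties, limited liability, finitely many states, and a costless action with full support. We find every effort cost function under which debt is optimal for all output functions. These costs are given by one explicit formula, and no smoothness or separability is assumed. A cap on any of them makes debt plus outside equity optimal. There is a converse for analytic costs with positive definite Hessian, full-support best responses, and at least four states. If debt plus equity is then always optimal, the cost is a convex function of relative entropy, that is, relative entropy under a soft capacity constraint.
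\end{abstract}

\section{Introduction}

Agency theory has a standard account of why firms borrow: debt leaves the person running the firm with the whole marginal dollar whenever the firm is solvent \citep{JensenMeckling1976}. But debt also rewards gambling. Whether it is the best contract depends on the technology, meaning the distributions the agent can bring about and what each costs him. Debt is known to be optimal for particular technologies, among them one-dimensional effort with monotone contracts \citep{Innes1990} and relative entropy costs \citep{Hebert2018}. \citet{Clark2024} takes the optimality of debt as a hypothesis and argues that a cap on the agent's effort cost turns debt into debt plus outside equity. For which technologies does that hypothesis hold? And when debt plus equity is optimal, must limited capacity be the reason?

We study these questions for risk-neutral parties, finitely many states, and an agent with limited liability who has a costless action of full support. Contracts need not be monotone, and we ask that debt be optimal whatever output is attached to the states. In this setting we answer the first question completely. The technology may have finitely or infinitely many actions, and it may be static or dynamic.

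The answer is a simple test. Take two contracts that pay the agent in the same states and are worth the same to him. Debt is optimal for every output function if and only if any two such contracts lead him to the same probability of being paid, ties being broken toward the higher probability. Write $w(S,r)$ for this probability when the paid states are $S$ and the contract is worth $r$. The technologies that pass the test are exactly those whose cost, allowing for randomization, is
\[
c(p)=\int_0^\infty\left(\max_{S\neq\emptyset}\frac{p(S)}{w(S,r)}-1\right)dr,
\]
where $w$ is submodular in $S$ and satisfies a monotone ratio condition in $r$. Relative entropy, sequential search, and staged projects are all of this form. So is an infinite-dimensional family of divergences satisfying the data processing inequality.

The proof has two halves. Under the formula, the distributions that can be induced with a contract worth $r$ form a polytope, and one point of it maximizes both the value of the debt and the agent's payoff from the residual claim. For necessity, we deform one contract into another in small steps. At each step we invent an output function for which the optimality of debt limits how far the probability of payment can fall. This gives a differential equation for the agent's value, which we solve.

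We then turn to capital structure. For every cost given by the formula, a cap makes debt plus equity optimal, and the outside equity share is determined by the shadow price of capacity. We answer the second question for analytic costs with positive definite Hessian, at least four states, and full-support best responses. Among these, debt plus equity is always optimal only if the cost is a convex function of relative entropy. In that class a capacity limit, hard or soft, is the only source of a debt and equity structure.

\section{Framework}

We use the model of \citet{Clark2024} with limited liability. The set of states $\Omega$ has $n\ge2$ elements, and an \textit{output function} is any $y:\Omega\to\mathbb R$. A \textit{contract} is a function $b:\Omega\to[0,\infty)$. The agent privately chooses a distribution $p\in\Delta(\Omega)$. The \textit{profile} $(b,p)$ gives him $E_p[b]-c(p)$ and gives the principal $E_p[y-b]$.

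The \textit{cost function} $c:\Delta(\Omega)\to[0,\infty]$ is infinite at distributions the agent cannot choose. We assume throughout that $c$ is convex and lower semicontinuous, and that $c(q)=0$ for some $q$ with full support. For $b\in\mathbb R^\Omega$, let
\[
G(b)=\max_p\;E_p[b]-c(p).
\]
This function is convex and nondecreasing, with $G(0)=0$, $G(b+t\one)=G(b)+t$, and $G(b)\ge E_q[b]$. We use four standard facts \citep[Theorems 12.2, 23.4, 23.5, 24.4]{Rockafellar1970}. The function $G$ determines $c$. The set of best responses to $b$ is the subdifferential $\partial G(b)$. The correspondence $\partial G$ has a closed graph. The one-sided derivative of $G$ in direction $d$ is
\begin{equation}
G'(b;d)=\max_{p\in\partial G(b)}E_p[d]. \label{eq:dir}
\end{equation}

A profile is \textit{feasible} if $p$ is a best response to $b$. A contract is \textit{debt} if $b=(y-F)^+$ for some $F\in\mathbb R$, so that the principal receives $\min\{y,F\}$. We say that \textit{debt is optimal} for $y$ if, for every feasible profile, some feasible profile with a debt contract is at least as good for both parties. The feasible profiles that give the principal at least a given payoff form a compact set. So it is equivalent to ask that debt attain every Pareto optimal pair of payoffs.

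For deciding whether debt is optimal, convexity of $c$ is no restriction. Replacing a lower semicontinuous cost by its convex envelope amounts to letting the agent randomize. This leaves $G$ unchanged and adds only mixtures of existing best responses, which cannot raise the principal's best payoff from any contract.

For a nonzero contract $b$, the \textit{paid states} are $S=\{\omega:b(\omega)>0\}$, and the \textit{solvency probability} is $\max\{p(S):p\in\partial G(b)\}$. We write $\one_S$ for the indicator of $S$.

\section{Examples}

In each of the following technologies, the solvency probability depends on the contract only through its paid states $S$ and its value $r=G(b)$. In the dynamic examples, $c(p)$ is the least expected cost of a strategy that induces $p$.

\subsection{Relative entropy}

Let $c(p)=\lambda^{-1}\sum_\omega p(\omega)\log(p(\omega)/q(\omega))$ with $\lambda>0$. The best response to $b$ is $p(\omega)=q(\omega)e^{\lambda(b(\omega)-r)}$. The solvency probability is therefore $1-e^{-\lambda r}(1-q(S))$.

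\subsection{Sequential search}

The agent receives one free draw from $q$. He may buy up to $N-1$ further independent draws, one at a time, at a cost $\kappa>0$ each. He then selects one of his draws as the state. If $E_q[b]<\kappa$, he buys nothing, so $r<\kappa$ and the solvency probability is $q(S)$. If $E_q[b]\ge\kappa$, then $r\ge\kappa$ and he is willing to continue at least until a paid state appears. The solvency probability is then $1-(1-q(S))^N$.

\subsection{Staged projects}

A project has levels $1,\dots,n$ and starts at level 1. At level $l<n$ the agent chooses a probability $s$ of advancing, at a continuous cost $\kappa_l(s)\ge0$ that vanishes for some $s\in(0,1)$. The project ends at the first failure or at level $n$. The agent may present any level he has reached as the state.

Let $i$ be the lowest paid state, and let $X_l$ be the agent's continuation value at level $l$. For $l<i$ we have $X_l=\max_s\{sX_{l+1}-\kappa_l(s)\}$, which is strictly increasing in $X_{l+1}\ge0$. Hence $r=X_1$ determines $X_2,\dots,X_i$, and with them the optimal choices below level $i$. The agent is paid exactly when he reaches level $i$.

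\section{Result}

A \textit{schedule} is a function $w(S,r)$ of an event $S\subseteq\Omega$ and a number $r\ge0$ that is right-continuous in $r$, has $w(\emptyset,r)=0$ and $w(\Omega,r)=1$, and satisfies two conditions.
\begin{itemize}
\item[(W1)] For all events $A$ and $B$, $w(A\cup B,r)+w(A\cap B,r)\le w(A,r)+w(B,r)$.
\item[(W2)] If $\emptyset\ne S\subseteq T$, then $0<w(S,r)\le w(T,r)$, and $w(S,r)/w(T,r)$ is nondecreasing in $r$.
\end{itemize}
Taking $T=\Omega$ shows that $w$ is nondecreasing in $r$. Thus the polytopes
\[
K_r=\{p\in\Delta(\Omega):p(S)\le w(S,r)\text{ for all }S\}
\]
grow with $r$.

\begin{theorem}\label{thm:debt}
Under the assumptions of Section 2, the following are equivalent.
\begin{enumerate}
\item[(i)] Debt is optimal for every output function.
\item[(ii)] Any two nonzero contracts with the same paid states and the same value to the agent have the same solvency probability.
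\item[(iii)] There is a schedule $w$ such that, for all $p\in\Delta(\Omega)$,
\begin{equation}
c(p)=\int_0^\infty\left(\max_{S\neq\emptyset}\frac{p(S)}{w(S,r)}-1\right)dr. \label{eq:cost}
\end{equation}
\end{enumerate}
When these hold, the schedule is unique and the solvency probability is $w(S,G(b))$. Moreover, $K_r$ is the set of best responses to contracts with $G(b)=r$.
\end{theorem}

Condition (ii) checks a given technology, and it shows that debt is always optimal in the three examples. Condition (iii) produces new technologies. For instance, let $m:[0,\infty)\to[0,1]$ be any nonincreasing right-continuous function with $m(0)=1$, and put
\begin{equation}
w(S,r)=1-m(r)+m(r)\,q(S)\qquad\text{for }S\ne\emptyset. \label{eq:family}
\end{equation}
This is a schedule, and $m(r)=e^{-\lambda r}$ gives relative entropy. Each resulting cost, viewed as a function of $(p,q)$, satisfies the data processing inequality. Indeed, a bound $p(S)\le z\,(1-m+m\,q(S))$ for all events extends by linearity to all functions $\Omega\to[0,1]$, and so it survives any common garbling of $p$ and $q$.

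Two consequences are proved in the Appendix. The first says that what singles out relative entropy is smoothness. The second says that debt requires an agent who can influence every event.

\begin{corollary}\label{cor:smooth}
Suppose that $n\ge3$, that $G$ is three times continuously differentiable, and that debt is optimal for every output function. Then $c$ is a positive multiple of relative entropy from $q$, or else $q$ is the only distribution of finite cost.
\end{corollary}

\begin{corollary}\label{cor:exog}
Suppose that some distribution has positive finite cost, and that some event other than $\emptyset$ and $\Omega$ has the same probability under all distributions of finite cost. Then debt fails to be optimal for some output function.
\end{corollary}

\section{Proof}

Step 1 solves the agent's problem when the cost is \eqref{eq:cost}. Steps 2, 3, and 4 show in turn that (iii) implies (i), that (i) implies (ii), and that (ii) implies (iii).

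\paragraph{Step 1.} Let $w$ be a schedule, and put
\[
Z_p(t)=\max_{S\ne\emptyset}\frac{p(S)}{w(S,t)},\qquad \tau_S(r)=\int_0^r\frac{dt}{w(S,t)}\quad(S\neq\emptyset).
\]
The function $Z_p$ is at least 1, nonincreasing, and right-continuous, and $Z_p(t)=1$ exactly when $p\in K_t$. Each $\tau_S$ is an increasing bijection of $[0,\infty)$. Let $c_w$ be the right side of \eqref{eq:cost}, and let $G_w$ be its value function. The function $c_w$ is convex, and it is lower semicontinuous by Fatou's lemma.

Fix a contract $b$. Label the states so that $b_1\le\dots\le b_n$, and let $S_i=\{i,\dots,n\}$. Define $0=\rho_n\le\dots\le\rho_1<\rho_0=\infty$ by
\begin{equation}
\tau_{S_i}(\rho_{i-1})=\tau_{S_i}(\rho_i)+b_i-b_{i-1},\qquad i=n,\dots,2. \label{eq:rho}
\end{equation}
Let $S(t)=S_i$ for $t\in[\rho_i,\rho_{i-1})$, so that $S(t)=\Omega$ for $t\ge\rho_1$. Then
\[
E_p[b]=b_1+\sum_{i\ge2}(b_i-b_{i-1})\,p(S_i)=b_1+\int_0^{\rho_1}\frac{p(S(t))}{w(S(t),t)}\,dt,
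\]
and therefore
\begin{equation}
E_p[b]-c_w(p)=b_1+\rho_1-\int_0^\infty\left(Z_p(t)-\frac{p(S(t))}{w(S(t),t)}\right)dt. \label{eq:gap}
\end{equation}
The integrand is nonnegative. We show that it vanishes for the distribution $\pi$ defined by
\begin{equation}
\frac{\pi(S_{l+1})}{\pi(S_l)}=\frac{w(S_{l+1},\rho_l)}{w(S_l,\rho_l)},\qquad l=1,\dots,n-1. \label{eq:pi}
\end{equation}

Put $z_l(t)=\pi(S_l)/w(S_l,t)$. For $l<n$, \eqref{eq:pi} says that $z_l(\rho_l)=z_{l+1}(\rho_l)$. For $t\le\rho_l$, (W2) gives $z_l(t)\le z_{l+1}(t)$, and hence
\begin{equation}
\pi_l=z_l(t)w(S_l,t)-z_{l+1}(t)w(S_{l+1},t)\le z_l(t)\,[w(S_l,t)-w(S_{l+1},t)]. \label{eq:atom}
\end{equation}
By (W1), the bracket is at most $w(A\cup\{l\},t)-w(A,t)$ for each $A\subseteq S_{l+1}$. This gives an \textit{extension rule}: if $t\le\rho_l$, $z\ge z_l(t)$, and $\pi(A)\le z\,w(A,t)$ for all $A\subseteq S_{l+1}$, then the same bound holds for all $A\subseteq S_l$.

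We claim that
\begin{equation}
\pi(A)\le z_i(t)\,w(A,t)\qquad\text{for all }A\subseteq S_i\text{ and }t\ge\rho_i. \label{eq:claim}
\end{equation}
This is immediate for $i=n$. If it holds for $i+1$, then the extension rule gives it for $i$ at $t=\rho_i$, because $z_i(\rho_i)=z_{i+1}(\rho_i)$. The right side equals $\pi(S_i)w(A,t)/w(S_i,t)$, which is nondecreasing in $t$ by (W2). The claim follows by induction.

Now let $t\in[\rho_i,\rho_{i-1})$. Then $t\le\rho_l$ for all $l<i$, so $z_1(t)\le\dots\le z_i(t)$. Start from \eqref{eq:claim} and apply the extension rule with $z=z_i(t)$ for $l=i-1,\dots,1$. The result is $Z_\pi(t)=z_i(t)$, so the integrand in \eqref{eq:gap} vanishes. Thus $\pi$ is a best response and
\begin{equation}
G_w(b)=b_1+\rho_1. \label{eq:value}
\end{equation}

By \eqref{eq:gap}, any best response $p$ has $Z_p=1$ almost everywhere on $[\rho_1,\infty)$, and hence everywhere there by right-continuity. Since $b_1\ge0$, it follows that $p\in K_r$ for $r=G_w(b)$. Also,
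\begin{equation}
\pi(S_l)=w(S_l,r)\qquad\text{whenever }b_{l-1}=0, \label{eq:tight}
\end{equation}
because then $\rho_1=\dots=\rho_{l-1}=r$ and \eqref{eq:pi} telescopes. So a contract with paid states $S$ has solvency probability $w(S,r)$. This identifies the schedule for $r>0$, and right-continuity identifies it at $r=0$.

Finally, let $p\in K_r$. Choose measurably an event $A(t)$ attaining $Z_p(t)$, and consider the contract $b=\int_0^r\one_{A(t)}/w(A(t),t)\,dt$. For every $p'$,
\[
E_{p'}[b]-c_w(p')\le\int_0^rZ_{p'}(t)\,dt-\int_0^r(Z_{p'}(t)-1)\,dt=r,
\]
with equality at $p'=p$. This completes the proof of the theorem's last two sentences under (iii).

\paragraph{Step 2.} Assume (iii), and fix $y$ and $r\ge0$. By continuity there is an $F$ such that $b=(y-F)^+$ has $G(b)=r$. Label the states so that $y_1\le\dots\le y_n$, and let $\pi\in K_r$ be as in Step 1. Total surplus splits as
\[
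E_p[y]-c(p)=\bigl(E_p[b]-c(p)\bigr)+E_p[\min\{y,F\}].
\]
The distribution $\pi$ maximizes the first term. The function $\min\{y,F\}$ is a constant plus a nonnegative combination of those $\one_{S_l}$ for which $y_{l-1}<F$. By \eqref{eq:tight}, $\pi$ therefore maximizes the second term over $K_r$. It follows that a maximizer of the sum over $K_r$ maximizes each term, so
\begin{equation}
\text{every maximizer of surplus over $K_r$ is a best response to $(y-F)^+$.} \label{eq:key}
\end{equation}
Any feasible profile that gives the agent $r$ has its distribution in $K_r$, and it gives the principal surplus less $r$. The profile $(b,\pi)$ is at least as good for both parties, which proves (i).

\paragraph{Step 3.} Assume (i). Let $b^0$ and $b^1$ be contracts with the same paid states $S\neq\emptyset$ and the same value $r$, and note that $r\ge E_q[b^0]>0$. Call their solvency probabilities $m_0$ and $m_1$. By symmetry it suffices to show that $m_1\ge m_0$.

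Put $d=b^1-b^0$ and $b^\theta=b^0+\theta d$ for $\theta\in[0,1]$. By convexity, $G(b^\theta)\le r$. Fix $\varepsilon>0$ and define
\begin{align*}
\mathcal B_\theta&=\{b=b^\theta+t\one_S+s\one:\ s,t\ge0,\ G(b)\ge r\},\\
\phi(\theta)&=\min\{G(b)-\varepsilon p(S):\ b\in\mathcal B_\theta,\ p\in\partial G(b)\}.
\end{align*}
On $\mathcal B_\theta$ we have $G(b)\ge tq(S)+s$, and $\partial G$ has a closed graph. So the minimum is attained and $\phi$ is lower semicontinuous. We show that, for each $\theta<1$ and $\eta>0$,
\begin{equation}
\phi(\theta+h)\le\phi(\theta)+\eta h\qquad\text{for all small }h>0. \label{eq:dini}
\end{equation}

Let $(b,p)$ attain $\phi(\theta)$, with $b=b^\theta+t\one_S+s\one$. Then $p$ maximizes the probability of $S$ over $\partial G(b)$. Among such maximizers, take $p$ to have the largest $E_p[d]$. For a large enough $\sigma>0$,
\[
G'(b;d+\sigma\one_S)<E_p[d+\sigma\one_S]+\eta.
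\]
To see this, let $p^\sigma$ attain the left side in \eqref{eq:dir}. The left side exceeds $E_p[d+\sigma\one_S]$ by at most $E_{p^\sigma}[d]-E_p[d]$. As $\sigma\to\infty$, every limit point of $p^\sigma$ maximizes the probability of $S$, so the upper limit of this difference is at most zero.

Fix such a $\sigma$ and put $a=b+h(d+\sigma\one_S)$. For all small $h>0$,
\[
G(a)\le G(b)+hE_p[d+\sigma\one_S]+\eta h=E_p[a]-c(p)+\eta h.
\]
Consider the output function $y=a+\varepsilon\one_S$. By (i), some feasible profile $(b',p')$ with $b'=(y-F)^+$ is at least as good as $(b,p)$ for both parties. For the agent this means that $G(b')\ge G(b)\ge r$. For the principal it means that
\[
E_{p'}[a]-c(p')+\varepsilon p'(S)-G(b')\ \ge\ E_p[a]-c(p)+\varepsilon p(S)-G(b).
\]
Since $E_{p'}[a]-c(p')\le G(a)$, the last two displays give
\[
G(b')-\varepsilon p'(S)\le\phi(\theta)+\eta h.
\]

To obtain \eqref{eq:dini}, it remains to check that $b'\in\mathcal B_{\theta+h}$. We have $y=b^{\theta+h}+t_0\one_S+s\one$ with $t_0=t+h\sigma+\varepsilon$. If $F>t_0+s$, then $b'\le\lambda b^{\theta+h}$ for some $\lambda\in[0,1)$, which gives the contradiction $G(b')\le\lambda r<r$. So $F\le t_0+s$. Then $b'=b^{\theta+h}+t'\one_S+s'\one$ with $s'=(s-F)^+$ and $t'=t_0+s-F-s'\ge0$, as required.

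The set $\{\theta:\phi(\theta)\le\phi(0)+\eta\theta\}$ is closed and contains 0. By \eqref{eq:dini}, its largest element is 1. Letting $\eta\to0$ gives $\phi(1)\le\phi(0)\le r-\varepsilon m_0$. So a profile $(b_\varepsilon,p_\varepsilon)$ attaining $\phi(1)$ satisfies
\[
0\le G(b_\varepsilon)-r\le\varepsilon\,(p_\varepsilon(S)-m_0).
\]
Hence $p_\varepsilon(S)\ge m_0$, and $G(b_\varepsilon)\to r$ as $\varepsilon\to0$. Write $b_\varepsilon=b^1+t\one_S+s\one$. Then $b_\varepsilon\ge\lambda b^1$ for $\lambda=1+(s+t)/\max b^1$, so $G(b_\varepsilon)\ge\lambda r$ by convexity. It follows that $b_\varepsilon\to b^1$. Any limit point of $p_\varepsilon$ is then a best response to $b^1$ that gives $S$ probability at least $m_0$. This proves (ii).

\paragraph{Step 4.} Assume (ii). For $S\ne\emptyset$, the map $t\mapsto G(t\one_S)$ is a convex increasing bijection of $[0,\infty)$. Define $w(S,r)$ as its right derivative at the point where it equals $r$, and put $w(\emptyset,r)=0$. Then $w(S,\cdot)$ is right-continuous with values in $[q(S),1]$, and the function $\tau_S$ of Step 1 is the inverse of $t\mapsto G(t\one_S)$.

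By (ii) and \eqref{eq:dir}, $G'(b;\one_S)=w(S,G(b))$ for every contract $b$ whose paid states are $S$. If a contract $b$ vanishes outside $S$, the continuous function $t\mapsto\tau_S(G(b+t\one_S))$ therefore has right derivative 1 at each $t>0$. So
\begin{equation}
\tau_S(G(b+t\one_S))=\tau_S(G(b))+t\qquad\text{for all }t\ge0. \label{eq:flow}
\end{equation}

To verify (W2), let $\emptyset\ne S\subseteq T$ and $f=\tau_T\circ\tau_S^{-1}$. By \eqref{eq:flow},
\[
\tau_T(G(s\one_S+t\one_T))=f(s)+t\qquad\text{for }s,t\ge0.
\]
Since $G$ is convex, the set $\{(s,t)\ge0:f(s)+t\le M\}$ is convex for every $M$, and so $f$ is convex. Since $G$ is nondecreasing, $f(s+t)\le f(s)+t$. The right derivative of $f$ is thus nondecreasing and at most 1. At $s=\tau_S(r)$ it equals $w(S,r)/w(T,r)$, which gives (W2).

To verify (W1), take nonempty $A$ and $B$, and let $I=A\cap B$ and $U=A\cup B$. Suppose first that $I\ne\emptyset$, and let $b=\tau_I(r)\one_I$. One use of \eqref{eq:flow} gives $G'(b;\one_T)=w(T,r)$ for every $T\supseteq I$. Two uses give
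\[
G(b+h\one_I+h\one_U)=\tau_U^{-1}\Bigl(\tau_U\bigl(\tau_I^{-1}(\tau_I(r)+h)\bigr)+h\Bigr),
\]
so that $G'(b;\one_I+\one_U)=w(I,r)+w(U,r)$. Now (W1) follows because $\one_I+\one_U=\one_A+\one_B$ and $G'(b;\cdot)$ is subadditive. Suppose instead that $I=\emptyset$. The ratio $(w(A,r)+w(B,r))/w(U,r)$ is at least 1 at $r=0$, by subadditivity of $G'(0;\cdot)$, and it is nondecreasing by (W2). Hence $w$ is a schedule.

For any contract labeled as in Step 1, $(b-b_{i-1})^+=(b-b_i)^++(b_i-b_{i-1})\one_{S_i}$. By \eqref{eq:flow}, the numbers $G((b-b_i)^+)$ solve the recursion \eqref{eq:rho}. So $G(b)=b_1+\rho_1$, which is $G_w(b)$ by \eqref{eq:value}. Adding constants extends this equality to all of $\mathbb R^\Omega$. Since $c$ and $c_w$ are convex and lower semicontinuous, $c=c_w$. \hfill$\Box$

\section{Application to Capacity and Capital Structure}

An agent with \textit{capacity} $k>0$ may choose only distributions with $c(p)\le k$, and feasible profiles are defined accordingly. In the dynamic examples this is a cap on expected cost. We keep the notation $G$ for the agent's value without the cap.

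A contract is \textit{debt plus equity} if $b=\alpha(y-F)^+$ for some $\alpha\in(0,1]$ and $F\in\mathbb R$. The principal then holds debt with face value $F$ and a share $1-\alpha$ of the equity. Optimality of debt plus equity is defined as it was for debt.

Suppose that $c$ satisfies the conditions of Theorem \ref{thm:debt}. For fixed $y$ and $r\ge0$, let
\[
V(k)=\max\{E_p[y]-c(p):\ p\in K_r,\ c(p)\le k\}.
\]
The set $K_r$ is convex and contains $q$, which is a best response to the zero contract. So $V$ is finite, concave, and nondecreasing on $[0,\infty)$. Its right derivative $V'_+(k)$ is the shadow price of capacity.

\begin{theorem}\label{thm:cap}
Let $c$ have the form \eqref{eq:cost}, and fix $y$, $r\ge0$, and $k>0$. Put
\[
\alpha^*=\frac1{1+V'_+(k)},
\]
and choose $F$ so that $G(\alpha^*(y-F)^+)=r$. Among the profiles that are feasible under capacity $k$ and give the agent $r$, the principal's payoff is maximized by one with the contract $\alpha^*(y-F)^+$. For fixed $r>0$, both $\alpha^*$ and $F$ are nondecreasing in $k$.
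\end{theorem}

\begin{proof}
Let $p^*$ attain $V(k)$, and put $\delta=V'_+(k)\ge0$. For $p\in K_r$, concavity gives $E_p[y]-c(p)\le V(c(p))\le V(k)+\delta(c(p)-k)$. Hence
\[
E_p[y]-(1+\delta)c(p)\le V(k)-\delta k\le E_{p^*}[y]-(1+\delta)c(p^*).
\]
So $p^*$ maximizes surplus over $K_r$ for the output $\alpha^*y$. By \eqref{eq:key}, it is a best response to $\alpha^*(y-F)^+$ without the cap, and therefore also with it. This profile gives the agent $r$ and the principal $V(k)-r$.

Now let $(b,p)$ be any profile that is feasible under the cap and gives the agent $r$. The same multiplier argument, applied to the agent's problem, yields $\mu\ge0$ such that $p$ is a best response to $b/(1+\mu)$ without the cap. Since $b\ge0$,
\begin{equation}
G\bigl(b/(1+\mu)\bigr)=E_p[b]/(1+\mu)-c(p)\le r. \label{eq:shrink}
\end{equation}
Thus $p\in K_r$, and the principal receives at most $V(k)-r$.

Concavity of $V$ makes $\alpha^*$ nondecreasing in $k$. The value $G(\alpha(y-F)^+)$ is nondecreasing in $\alpha$, and it is strictly decreasing in $F$ where it is positive. So $F$ is nondecreasing too.
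\end{proof}

This is the capital structure proposed by \citet{Clark2024}, and the idea that a cap acts by scaling output is his. The proof above does not use his theorem. It rests on the convexity of $K_r$, which lets us price the cap and then drop it.

\subsection{A Converse}

Call $c$ \textit{regular} if it is finite and continuous on $\Delta(\Omega)$ and real analytic, with positive definite Hessian, on the relative interior. With $\ell(\omega)=p(\omega)/q(\omega)$, the power divergences are
\[
D_\gamma(p)=\frac{E_q[\ell^\gamma]-1}{\gamma(\gamma-1)},
\]
defined by continuity at $\gamma=0$ and $\gamma=1$. Relative entropy is $D_1$. We let $k=\infty$ stand for the absence of a cap.

\begin{theorem}\label{thm:converse}
Let $n\ge4$, let $c$ be regular, and fix $k\in(0,\infty]$.
\begin{enumerate}
\item[(a)] If debt plus equity is optimal for every output function under capacity $k$, then $c=\psi(D_\gamma)$ for some $\gamma\ge1$ and some strictly increasing $\psi$.
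\item[(b)] Suppose also that, without the cap, every best response has full support. Then debt plus equity is optimal for every output function under capacity $k$ if and only if $c=\psi(D_1)$ for a strictly increasing $\psi$ that is convex on the interval where $\psi\le k$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. A cap transforms a cost by a particular convex function, one that is linear up to $k$ and infinite beyond. A general convex $\psi$ is a soft cap, under which effort becomes dearer as more of it is used. In the class covered by (b), then, a technology that always yields debt plus equity is a technology that always yields debt, subjected to a capacity limit.

\section{Discussion}

\citet{JensenMeckling1976} explained capital structure as a balance between two costs: equity dulls effort, and debt encourages risk taking. \citet{Innes1990} derived debt in a model where effort is one-dimensional, likelihood ratios are monotone, and the investor's payoff must be monotone in output. \citet{PobleteSpulber2012} give a more general condition in that tradition. Theorem \ref{thm:debt} does not contain those results, because it does not restrict the competing contracts to be monotone.

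The closest work is that of \citet{Hebert2018}, whose agent can choose any distribution and so faces both of the Jensen--Meckling temptations. He shows that debt is optimal under relative entropy, and that no other smooth $f$-divergence always yields debt. He also shows that certain power divergences yield mixtures of debt and equity, and that debt is approximately optimal for smooth invariant divergences. The idea of asking which costs make debt optimal in every instance comes from his paper.

His results might suggest that exact optimality of debt belongs to a single functional form. Corollary \ref{cor:smooth} confirms this for all costs with a sufficiently smooth value function, additively separable or not. Theorem \ref{thm:debt} shows that without smoothness the class is much larger, and describes all of it. In particular, debt is exactly optimal for every divergence in the family \eqref{eq:family}. Theorem \ref{thm:converse}(a) shows that, among regular costs, increasing functions of his power divergences are the only candidates for debt plus equity.

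Flexible moral hazard is also studied by \citet{GeorgiadisRavidSzentes2024}. \citet{Krahmer2025} applies it to security design and finds cases in which debt and equity are both optimal, for costs that are monotone in risk or depend on moments of the return. \citet{HoeferScheckerSchewior2025} show that call options are optimal in a model of delegated search in which the strike may depend on the alternative selected. \citet{ClarkReggiani2021} characterize mutual information by the form of the optimal contract for acquiring information. In their setting the agent cannot affect the state of nature, and Corollary \ref{cor:exog} indicates why plain debt should not be expected there.

Three of our tools have antecedents. The extension rule in Step 1 adapts the greedy argument for submodular functions of \citet{Edmonds1970} and \citet{Shapley1971}. For relative entropy, formula \eqref{eq:cost} is related to known integral representations in terms of binary tests, such as that of \citet{Frenkel2023}. In Theorem \ref{thm:converse}, a separability property leads to the power family, as it does in \citet{Shorrocks1984}. Here the separability is derived from the optimality of the contract.

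\section{Conclusion}

With risk-neutral parties, limited liability, finitely many states, and a costless action of full support, debt is optimal for every output function exactly when the solvency probability depends only on the paid states and on what the contract is worth to the agent. The costs with this property are those in \eqref{eq:cost}, and a cap on any of them yields debt plus equity.

Our converse for debt plus equity covers only regular costs. Theorems \ref{thm:debt} and \ref{thm:cap} supply many other technologies for which that structure is optimal, and we do not have a full description of them. Nor have we treated technologies in which some state can be reached only at a cost.

\newpage
\appendix

\section{Appendix}

\subsection{Proofs of the Corollaries}

\paragraph{Corollary \ref{cor:smooth}.} Subscripts on $G$ denote partial derivatives. Put $P_j(r)=1-w(\Omega\setminus\{j\},r)$. By the definition of $w$ in Step 4, $P_j$ is twice continuously differentiable and $P_j(0)=q_j$. Theorem \ref{thm:debt} and differentiation give
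\[
G_j(b)=P_j(G(b)-b_j),\qquad G_{ij}(b)=P_j'(G(b)-b_j)\,G_i(b)\quad(i\ne j)
\]
when $b_j$ is the unique smallest coordinate of $b$. By continuity both hold whenever $b_j=\min b$.

Let $[0,\bar r)$ be the largest interval on which every $P_j$ is positive, and put $\lambda_j=-P_j'/P_j\ge0$ there. Fix $r\in(0,\bar r)$ and $i\ne j$. Let $S=\Omega\setminus\{i,j\}$, which is nonempty, and consider $b$ near $\tau_S(r)\one_S$. There the function $-G_{ij}/(G_iG_j)$ is continuously differentiable. It equals $\lambda_j(G-b_j)$ when $b_j\le b_i$, and $\lambda_i(G-b_i)$ when $b_i\le b_j$. So all the $\lambda_j$ are one function $\lambda$.

Equating the two one-sided derivatives in $b_i$ at $\tau_S(r)\one_S$ gives $\lambda'(r)G_i=\lambda'(r)(G_i-1)$. Hence $\lambda$ is constant, $P_j(r)=q_je^{-\lambda r}$, and $\bar r=\infty$. Summing over unpaid states shows that the schedule is \eqref{eq:family} with $m(r)=e^{-\lambda r}$. If $\lambda>0$, this is the schedule of $D_1/\lambda$. If $\lambda=0$, then \eqref{eq:cost} is infinite except at $q$. \hfill$\Box$

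\paragraph{Corollary \ref{cor:exog}.} Suppose that debt is always optimal, and call the event $E$. Then $w(E,\cdot)$ and $w(E^c,\cdot)$ are constants that sum to 1. If $T$ contains $E$ or $E^c$, then (W2) makes $w(T,\cdot)$ nonincreasing, and so constant. For any event $A$, suppressing $r$, (W1) gives
\begin{align*}
w(A)+1&\le w(A\cup E)+w(A\cup E^c)\\
&\le[w(A)+w(E)-w(A\cap E)]+[w(A\cap E)+w(E^c)]=w(A)+1.
\end{align*}
So $w(A,\cdot)$ is constant as well. Then \eqref{eq:cost} takes only the values $0$ and $\infty$, a contradiction. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:converse}}

Write $e_j=\one_{\{j\}}$, and write $x\equiv x'$ when $x-x'$ is a multiple of $\one$. Gradients on the simplex are defined up to this relation. Without the cap, an interior $p$ is a best response to $b$ exactly when $b\equiv\nabla c(p)$. The vector of this kind with $b_j=0$ gives the agent
\[
u_j(p)=\nabla c(p)\cdot(p-e_j)-c(p).
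\]
So $p$ can be induced by a contract worth $r$ exactly when $r\ge R(p):=\max_ju_j(p)$, and that contract's smallest payment is $r-R(p)$.

\paragraph{Step 1: a local condition.} Assume that debt plus equity is always optimal under capacity $k$. Let $\bar p$ be interior with $c(\bar p)<k$, and suppose that $j$ is the unique smallest coordinate of $\nabla c(\bar p)$. We show that
\begin{equation}
\nabla u_j(\bar p)\equiv\xi\,\nabla c(\bar p)-\nu e_j\qquad\text{for some }\xi,\nu\ge0. \label{eq:local}
\end{equation}

Let $\bar b\equiv\nabla c(\bar p)$ have $\bar b_j=0$, put $r=u_j(\bar p)$, and take $y=\bar b-\varepsilon e_j$ with $\varepsilon>0$. Let $(b_\varepsilon,p_\varepsilon)$ maximize the principal's payoff among feasible profiles that give the agent at least $r$. By assumption we may take $b_\varepsilon=\alpha(y-F)^+$. Comparison with $(\bar b,\bar p)$ gives $E_{p_\varepsilon}[\bar b]-c(p_\varepsilon)\ge r-\varepsilon$. Since $\bar p$ is the unique best response to $\bar b$, we have $p_\varepsilon\to\bar p$ as $\varepsilon\to0$.

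For small $\varepsilon$, therefore, the cap is slack, $b_\varepsilon\equiv\nabla c(p_\varepsilon)$, and $p_\varepsilon$ is a local maximizer of $E_p[y]-c(p)-\max\{r,u_j(p)\}$. The first-order condition is
\[
y-b_\varepsilon\equiv\kappa\,\nabla u_j(p_\varepsilon)
\]
for some $\kappa\in[0,1]$, with $\kappa=1$ if $u_j(p_\varepsilon)>r$. If $\kappa$ were 0, then $p_\varepsilon$ would be a best response to $y+\varepsilon\one$, which vanishes at $j$. That would give $u_j(p_\varepsilon)=G(y+\varepsilon\one)\ge r+\varepsilon(1-\bar p_j)>r$, a contradiction. So $\kappa>0$.

The contract $b_\varepsilon$ is positive outside $j$, so $y=F\one+b_\varepsilon/\alpha-ze_j$ for some $z\ge0$. Hence \eqref{eq:local} holds at $p_\varepsilon$, with $\xi=(1/\alpha-1)/\kappa$ and $\nu=z/\kappa$. Subtracting coordinate $j$ from any other coordinate shows that $\xi$ and $\nu$ stay bounded as $\varepsilon\to0$. A limit gives \eqref{eq:local} at $\bar p$.

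\paragraph{Step 2: the level sets.} Extend $c$ and $u_j$ to the positive orthant as functions homogeneous of degree zero, and let $g$ be the gradient of the extended $c$. Then $u_j(x)=-|x|g_j(x)-c(x)$, where $|x|=\sum_ix_i$, and so
\[
\nabla u_j=-g_j\one-|x|\,\partial_jg-g.
\]
The Hessian at $q$ is positive definite. So, modulo $\one$, $g$ maps each neighborhood of $q$ onto a neighborhood of zero. For each $j$, Step 1 therefore applies on a nonempty open set. On that set the vectors $\partial_jg$, $e_j$, $g$, $\one$ are linearly dependent. By analyticity they are dependent on the whole orthant.

Take an open ball on which the coordinates of $g$ are pairwise distinct. Since $n\ge4$, the vectors $e_j,e_l,g,\one$ are independent there for $j\ne l$. Writing $L_j=x_j\partial_j$, we have
\[
L_jg=v_je_j+s_jg+t_j\one
\]
with analytic coefficients. Euler's identity $\sum_jL_jg=-g$ shows that the vector $v=(v_j)$ has the form $v=\beta g+\zeta\one$, for analytic functions $\beta$ and $\zeta$. Also $v$ is nowhere zero. Otherwise the Hessian would have rank at most 2, whereas its rank is at least $n-1$.

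Comparing the coefficients of $e_j$ in $L_lL_jg=L_jL_lg$ gives $L_lv_j=s_lv_j$ for $j\ne l$. Differentiating $v=\beta g+\zeta\one$ gives
\[
L_lv-s_lv-\beta v_le_l=(L_l\beta)\,g+(\beta t_l+L_l\zeta-s_l\zeta)\,\one.
\]
The left side is a multiple of $e_l$, so both sides vanish, as do both coefficients on the right. Thus $\beta$ is constant. The vector $\tilde v=(x_j^{-\beta}v_j)$ satisfies $L_l\tilde v=s_l\tilde v$ for every $l$, and so it has a constant direction.

If $\beta\ne0$, it follows that $g$ lies in the span of $\one$ and $H=(C_jx_j^\beta)$, for a constant vector $C\ne0$. If $\beta=0$, then $v=\zeta\one$ and $L_l\zeta=s_l\zeta$, so $L_l(g/\zeta)\equiv e_l$. In this case $g$ lies in the span of $\one$ and $H=(\log x_j+C_j)$, for a constant vector $C$.

In either case, analyticity makes $g$, $H$, $\one$ dependent on the whole orthant. If $H(q)\not\equiv0$, then near $q$ the vector $g$ would be confined, modulo $\one$, to a narrow cone around the line through $H(q)$. This is impossible because $g$ covers a neighborhood of zero. So $H(q)\equiv0$. Put $\gamma=\beta+1$ and
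\[
h(\ell)=\frac{\ell^{\gamma-1}-1}{\gamma-1},
\]
read as $\log\ell$ when $\gamma=1$. On the simplex, $H$ is then a nonzero multiple of $(h(\ell_j))_j\equiv\nabla D_\gamma$, modulo $\one$. So $\nabla c$ is a multiple of $\nabla D_\gamma$ at every interior $p\ne q$.

\paragraph{Step 3: the transformation.} Write $D=D_\gamma$. This function is strictly convex, with positive definite Hessian and minimum 0 at $q$. Its supremum $\bar D\le\infty$ is approached along the segment from $q$ to some vertex. Define $\psi$ on $[0,\bar D)$ by requiring $c=\psi(D)$ on this segment. Then $\psi$ is analytic with $\psi'>0$ on $(0,\bar D)$.

Small level sets of $D$ are connected, and by Step 2 the cost is constant on each. So $c=\psi(D)$ near $q$. The interior with $q$ removed is connected, so analyticity gives $c=\psi(D)$ on the whole interior. Along a line through $q$ there is an analytic local coordinate $\sigma$ with $D=\sigma^2$. The cost is an even analytic function of $\sigma$ with positive second derivative at 0. Hence $\psi$ is analytic at 0, and $\psi'(0)>0$.

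Since $E_p[h(\ell)]=\gamma D$, we have
\begin{equation}
u_j=\psi'(D)\bigl(\gamma D-h(\ell_j)\bigr)-\psi(D). \label{eq:rent}
\end{equation}
Take an interior $p$ with $c(p)<k$ and distinct likelihood ratios, the smallest being $\ell_j$. The coefficient $\xi$ in \eqref{eq:local} is then unique, and differentiating \eqref{eq:rent} gives
\begin{equation}
0\le\xi=\gamma-1+\frac{\psi''(D)}{\psi'(D)}\bigl(\gamma D-h(\ell_j)\bigr). \label{eq:sign}
\end{equation}
Letting $p\to q$ yields $\gamma\ge1$. So $D$ is continuous on the closed simplex, and $c=\psi(D)$ extends to it. This proves (a).

Suppose now that best responses have full support. If $\gamma>1$, then $D$ is continuously differentiable on the closed simplex. At the midpoint of an edge we have $D<\bar D$, so $c$ is differentiable there and that midpoint is a best response to some contract. This is a contradiction, so $\gamma=1$. Since $D-\log\ell_j>0$, inequality \eqref{eq:sign} and continuity give $\psi''\ge0$ wherever $\psi<k$. This proves necessity in (b).

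\paragraph{Step 4: sufficiency in (b).} Let $c=\psi(D)$ with $D=D_1$ and $\psi$ as in (b). As in Step 3, $\psi$ is analytic with $\psi'>0$ on $[0,\bar D)$. By \eqref{eq:rent},
\[
R(p)=\psi'(D)(D-\log m)-\psi(D),\qquad m=\min_j\ell_j\le1.
\]
The right side is decreasing in $m$, and it is nondecreasing in $D$ while $\psi(D)\le k$.

Fix $r$, and take a profile with distribution $p^*$ that is best for the principal among feasible profiles giving the agent $r$. If $r=0$, its contract is zero, which is debt. So let $r>0$. The argument for \eqref{eq:shrink} uses only convexity of $c$. It shows that $p^*$ is interior and that $R(p^*)\le r$. Hence $p^*$ maximizes surplus over the interior $p$ with $R(p)\le r$ and $c(p)\le k$. Let $b^*\equiv\nabla c(p^*)$ be the contract worth $r$. The profile $(b^*,p^*)$ gives both parties the same payoffs as before, and we show that $b^*$ is debt plus equity.

If $R(p^*)<r$, only the cap can bind. Then $y\equiv(1+\delta)b^*$ for some $\delta\ge0$.

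If $R(p^*)=r$, then $p^*\ne q$, so its smallest likelihood ratio $m^*$ is below 1 and $c(p^*)>0$. By the monotonicity of $R$, every point of the convex set
\[
\{p:\ p\ge m^*q,\ c(p)\le c(p^*)\}
\]
satisfies both constraints. So $p^*$ maximizes surplus on this set, and $q$ is a Slater point. The Kuhn--Tucker conditions give $y\equiv(1+\delta)b^*-z$, where $\delta\ge0$ and $z\ge0$ is supported on the states with likelihood ratio $m^*$. These are the states where $b^*=0$.

In both cases $b^*=(y-F)^+/(1+\delta)$ for some $F$. \hfill$\Box$

\subsection{Two Variations}

\paragraph{Limited liability for the principal.} Theorem \ref{thm:debt} is unchanged if output is nonnegative, contracts must satisfy $0\le b\le y$, and face values must be nonnegative. In Step 2, every feasible profile then has $r\le G(y)$, so we may take $F\ge0$. In Step 3, add a constant to $y$ so that $b\le y$, which only shifts $F$.

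\paragraph{Ranked states.} Suppose that the states are ordered and that moving probability to lower states never raises cost. Then it is enough in (i) that debt be optimal for every nondecreasing output function.

To see this, take any $y$ and any feasible profile, and let $\hat y_i=\max_{l\le i}y_l$. Since $\hat y\ge y$, some feasible profile $((\hat y-F)^+,p')$ gives both parties at least as much under $\hat y$ as the original profile gives them under $y$. Form $p''$ from $p'$ by moving the mass at each $i$ to a state $l\le i$ with $y_l=\hat y_i$. Under $y$, the profile $((y-F)^+,p'')$ gives the principal the same payoff as before. It gives the agent at least $G((\hat y-F)^+)\ge G((y-F)^+)$, so it is feasible and he is no worse off.

\newpage
\begin{thebibliography}{99}

\bibitem[Clark(2024)]{Clark2024}
Clark, A. (2024). Capacity constraints in principal-agent problems. arXiv:2412.01760. Manuscript dated May 2017.

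\bibitem[Clark and Reggiani(2021)]{ClarkReggiani2021}
Clark, A., \& Reggiani, G. (2021). Contracts for acquiring information. arXiv:2103.03911.

\bibitem[Edmonds(1970)]{Edmonds1970}
Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \textit{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.

\bibitem[Frenkel(2023)]{Frenkel2023}
Frenkel, P. E. (2023). Integral formula for quantum relative entropy implies data processing inequality. \textit{Quantum}, 7:1102.

\bibitem[Georgiadis et al.(2024)]{GeorgiadisRavidSzentes2024}
Georgiadis, G., Ravid, D., \& Szentes, B. (2024). Flexible moral hazard problems. \textit{Econometrica}, 92(2):387--409.

\bibitem[H\'ebert(2018)]{Hebert2018}
H\'ebert, B. (2018). Moral hazard and the optimality of debt. \textit{Review of Economic Studies}, 85(4):2214--2252.

\bibitem[Hoefer et al.(2025)]{HoeferScheckerSchewior2025}
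Hoefer, M., Schecker, C., \& Schewior, K. (2025). Designing exploration contracts. arXiv:2403.02317.

\bibitem[Innes(1990)]{Innes1990}
Innes, R. D. (1990). Limited liability and incentive contracting with ex-ante action choices. \textit{Journal of Economic Theory}, 52:45--67.

\bibitem[Jensen and Meckling(1976)]{JensenMeckling1976}
Jensen, M. C., \& Meckling, W. H. (1976). Theory of the firm: Managerial behavior, agency costs and ownership structure. \textit{Journal of Financial Economics}, 3(4):305--360.

\bibitem[Kr\"ahmer(2025)]{Krahmer2025}
Kr\"ahmer, D. (2025). Security design with flexible moral hazard and limited liability. Working paper, University of Bonn.

\bibitem[Poblete and Spulber(2012)]{PobleteSpulber2012}
Poblete, J., \& Spulber, D. (2012). The form of incentive contracts: Agency with moral hazard, risk neutrality, and limited liability. \textit{RAND Journal of Economics}, 43(2):215--234.

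\bibitem[Rockafellar(1970)]{Rockafellar1970}
Rockafellar, R. T. (1970). \textit{Convex Analysis}. Princeton University Press.

\bibitem[Shapley(1971)]{Shapley1971}
Shapley, L. S. (1971). Cores of convex games. \textit{International Journal of Game Theory}, 1:11--26.

\bibitem[Shorrocks(1984)]{Shorrocks1984}
Shorrocks, A. F. (1984). Inequality decomposition by population subgroups. \textit{Econometrica}, 52(6):1369--1385.

\end{thebibliography}
\end{document}
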